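# BERRY–ESSEEN BOUNDS WITH AN ABSOLUTE CONSTANT FOR SEMI-REGENERATIVE IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the semi-regenerative importance-sampling estimators of Calvin, Glynn, and Nakayama for the expected reward that an irreducible, positive-recurrent Markov chain collects before hitting a set. Under their assumptions (a finite set of semi-regeneration states and finite second moments), and for nonzero asymptotic variance, we strengthen their central limit theorems for a given initial state to Berry–Esseen bounds with an absolute constant. For the stratified estimator, the bound is a Lyapunov ratio plus a relative-error term. The latter is bounded independently of the rarity of the set when each transition probability between semi-regeneration states is estimated with bounded relative error. For the sample-path estimator, a third term accounts for the hitting and mixing times of the simulated chains. A family of models attains the stratified bound up to a constant factor.

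## 1 INTRODUCTION

The accuracy reported with an importance-sampling estimate usually rests on a central limit theorem. Such a theorem fixes the model and lets the budget grow. It leaves open whether the budget needed for the normal approximation explodes as the event of interest becomes rarer. For sample means, this question can be treated with the classical Berry–Esseen inequality, as Tuffin (1999) does for reliability models.

We treat it for the expected cumulative reward $\eta(w)$ of a Markov chain that starts in state $w$ and stops on hitting a set $S_0$. The semi-regenerative method cuts paths into trajectories at visits to a set $A$ of $d$ states and solves an estimated version of a linear system $M\eta=b$. Calvin, Glynn, and Nakayama (2001, Theorems 7 and 8) prove central limit theorems for this method under importance sampling, without and with stratification; see also Calvin, Glynn, and Nakayama (2006). The obstacle to a useful finite-sample version is that $M$ is nearly singular. Each row sum of $M^{-1}$ is an expected number of trajectories needed to hit $S_0$.

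Assuming second moments and nonzero asymptotic variance, we bound the Kolmogorov distance to normality by

$$C(\beta+\epsilon)\ \text{ with stratification},\qquad C(\beta+\epsilon+\gamma)\ \text{ without it}.$$

The constant $C$ is absolute, and the bounds hold for every finite $A$ and every budget. Here $\beta$ is the truncated Lyapunov ratio that a sample mean would also incur. The term $\epsilon$ generalizes the coefficient of variation of the denominator of the regenerative ratio estimator, and $\gamma$ measures fluctuations in the visit counts. There is no logarithmic loss and no condition-number factor.

The closest earlier work is of three kinds. Cheng and Weare (2024) bound the relative asymptotic variance of the plug-in estimator, without importance sampling, by quantities that avoid the condition number. Their limit theorem has no rate. Lin et al. (2024) give finite-sample expansions of plug-in solutions of estimating equations in growing dimension. They require i.i.d. sub-exponential data, and their constants depend on the smallest singular value of the Jacobian, which here is a row rescaling of $M$. Finally, Berry–Esseen bounds for stochastic-approximation estimators, including temporal-difference learning, appear in Wu et al. (2024), Wu, Wei, and Rinaldo (2025), Samsonov et al. (2025), and Cai, Qin, and Zhang (2026). These concern different estimators and, to our knowledge, do not give uniformity over nearly singular systems.

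Section 2 fixes notation, and Section 3 recalls the case $d=1$. Section 4 states the results, which Section 5 proves. Section 6 shows that the stratified bound is attained.

## 2 MATHEMATICAL FRAMEWORK

Consider a Markov chain $X=(X_j:j\ge0)$ with countable state space $S$, and write $P_x$ and $E_x$ for its law and expectation from state $x$. Fix a reward $f:S\to[0,\infty)$ and a nonempty set $S_0$ with hitting time $\Gamma$. Put $\eta(x)=E_x\sum_{j<\Gamma}f(X_j)$.

**Assumption 1.** *The chain is irreducible and positive recurrent. The set $A\subset S\setminus S_0$ contains $w$, and $|A|=d<\infty$.*

Let $T=\inf\{j\ge1:X_j\in A\}$. A *trajectory* from $x\in A$ is the segment $(X_0,\dots,X_T)$ with $X_0=x$. Its reward and outcome are

$$B=\sum_{j<T\wedge\Gamma}f(X_j),\qquad Y=\begin{cases}X_T,&T<\Gamma,\\ \partial,&\text{otherwise},\end{cases}$$

where $\partial$ is an extra symbol. Set $b(x)=E_xB$ and $K(x,y)=P_x(Y=y)$. The matrix $M=I-(K(x,y):x,y\in A)$ has a nonnegative inverse $J$, and $\eta=Jb$ on $A$.

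**Assumption 2.** *For each $x\in A$, $P_x^*$ is a probability measure on trajectories from $x$, with respect to which $P_x$ has a likelihood ratio $L$. Moreover, $E_xB^2<\infty$ and $E_x^*[L^2;Y\ne x]<\infty$.*

These are the moment conditions of Calvin, Glynn, and Nakayama (2001). Let $1_y$ be the unit row vector at $y\in A$, and let $1_\partial=0$. Under $P_x^*$, the row vector $\psi=L(1_x-1_Y)$ has mean $M(x,\cdot)$.

Write $g(x)=J(w,x)$ for the expected number of visits to $x$ before $\Gamma$. We take $g>0$ on $A$ without loss of generality. Indeed, the states with $g>0$ form a closed subsystem of both the true and the estimated equations. One uses that subsystem and sets the variables $\xi,\zeta$ of Section 4 to zero at all other states.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $\|\cdot\|$ is the $L^2$ norm, and $|\cdot|$ is the Euclidean norm. Let $\mathcal N$ be standard normal with distribution function $\Phi$, and define

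$$\operatorname{Kol}(Z)=\sup_z|P(Z\le z)-\Phi(z)|,\qquad \varphi(t)=\min(t^2,|t|^3).$$

## 3 THE REGENERATIVE METHOD

If $A=\{w\}$, then $\eta(w)=E_wB/E_w^*[L;Y=\partial]$. Estimating the two expectations independently is the measure-specific importance sampling of Goyal et al. (1992). The standardized error is a ratio $N/D$, where $N$ and $D-1$ are centered sample means. On $\{D>0\}$,

$$N/D\le z\quad\Longleftrightarrow\quad N-z(D-1)\le z. \tag{1}$$

This classical device, usually associated with Fieller, reduces the problem to a sum of independent variables. Only the relative error of the denominator matters, however small the denominator is.

For $d>1$ we will apply (1) to the determinants in Cramer's rule. These are polynomials of degree up to $d$ in the data, and the task is to control all their nonlinear terms with constants that do not grow with $d$.

## 4 THE SEMI-REGENERATIVE METHOD

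There are $2d$ *strata* $\alpha\in A\times\{1,2\}$. Stratum $(x,1)$ consists of trajectories drawn from $P_x$, and stratum $(x,2)$ of trajectories drawn from $P_x^*$. Let $\hat b(x)$ be the average of $B$ over the former and $\hat M(x,\cdot)$ the average of $\psi$ over the latter. The estimator is

$$\hat\eta=\hat M^{-1}\hat b.$$

When it is undefined, we set $\hat\eta(w)=+\infty$, so our bounds include the probability of that event.

### 4.1 Error Parameters

Attach to each trajectory a centered scalar $\xi$ and a centered row vector $\zeta$. In stratum $(x,1)$, let $\xi=g(x)(B-b(x))$ and $\zeta=0$. In stratum $(x,2)$, let

$$\xi=g(x)\big(b(x)-\psi\eta\big),\qquad \zeta(y)=\frac{g(x)}{g(y)}(\psi J-1_x)(y),\quad y\in A.$$

A subscript indicates the stratum. Put $\kappa(x)=\max_yE\zeta_{x,2}(y)^2$. Each sampling scheme below specifies nominal sample sizes $m_\alpha>0$, in terms of which

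$$\sigma^2=\sum_\alpha\frac{E\xi_\alpha^2}{m_\alpha},\qquad \beta=\sum_\alpha m_\alpha E\varphi\Big(\frac{\xi_\alpha}{m_\alpha\sigma}\Big),\qquad \epsilon^2=\sum_{x\in A}\frac{\kappa(x)}{m_{x,2}}.$$

The standardized error is $Z=(\hat\eta(w)-\eta(w))/\sigma$.

Although $\kappa$ is defined through $J$, it can be bounded without reference to the size of $J$. Extend $K$ to an irreducible transition matrix on $A\cup\{\partial\}$ by setting $K(\partial,w)=1$. For $v\ne x$, let $q(x,v)\ge K(x,v)$ be the probability that this chain, started at $x$, visits $v$ before returning to $x$. Let $\mu(x,v)=E_x^*[L^2;Y=v]$.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\kappa(x)\le\min\Big\{\sum_v\frac{\mu(x,v)}{q(x,v)^2},\ \ 2\max_v\frac{\mu(x,v)}{K(x,v)\,q(x,v)}\Big\},$$

*where $v$ ranges over the elements of $A\cup\{\partial\}$ with $v\ne x$ and $K(x,v)>0$.*

*Proof.* With $g(\partial)=1$, the vector $g$ is invariant for the extended chain. Fix $x$. Let $h_y(v)$ be $g(x)/g(y)$ times the expected number of visits to $y$, starting from $v$, strictly before hitting $x$. Time zero counts, so $h_y(x)=0$ and $h_x\equiv0$.

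For $y\ne x$, an excursion from $x$ visits $y$ on average $g(y)/g(x)$ times. This fact and the strong Markov property give

$$\sum_vK(x,v)h_y(v)\le1,\qquad 0\le h_y(v)\le1/q(x,v).$$

For $y\in A$, the function $F=J(\cdot,y)$, extended by $F(\partial)=0$, satisfies

$$F(v)-(KF)(v)=\mathbf 1\{v=y\}-g(y)\mathbf 1\{v=\partial\}.$$

Optional stopping at the hitting time of $x$ yields

$$\frac{g(x)}{g(y)}\big(F(x)-F(v)\big)=h_\partial(v)-h_y(v).$$

Thus $\zeta_{x,2}(y)$ is the centered version of $L\,(h_\partial-h_y)(Y)$, and its second moment is at most $\sum_v\mu(x,v)(h_\partial-h_y)(v)^2$. Both bounds follow from $|h_\partial-h_y|(v)\le1/q(x,v)$ and $\sum_vK(x,v)|h_\partial-h_y|(v)\le2$. ∎

For $L=1$, the first bound is essentially the quantity with which Cheng and Weare (2024) control the asymptotic variance, following Thiede, Van Koten, and Weare (2015).

### 4.2 Importance Sampling

Generate two independent paths from fixed states in $A$. The first has $n_1$ consecutive trajectories under the measures $P_x$, and the second has $n_2$ under the measures $P_x^*$. Each trajectory starts where the preceding one ends.

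The embedded chains have irreducible transition matrices $R(x,y)=P_x(X_T=y)$ and $R^*(x,y)=P_x^*(X_T=y)$. Denote their stationary distributions by $\nu$ and $\rho$, and set

$$m_{x,1}=n_1\nu(x),\qquad m_{x,2}=n_2\rho(x).$$

Let $\tau(R)$ be the least integer $t\ge1$ with the following two properties:

- All mean hitting times between distinct states are at most $t$.
- The laws $R^t(x,\cdot)$ and $R^t(y,\cdot)$ are within $1/4$ in total variation whenever $x$ and $y$ lie in the same cyclic class.

This number is finite even if $R$ is periodic. Define

$$\gamma^2=d\Big(\frac{\tau(R)}{n_1}+\frac{\tau(R^*)}{n_2}\Big).$$

**Theorem 2.** *There is an absolute constant $C$ such that, if Assumptions 1 and 2 hold and $\sigma>0$, then for all $n_1,n_2\ge1$ the sample-path estimator satisfies*

$$\operatorname{Kol}(Z)\le C(\beta+\epsilon+\gamma).$$

Fix the model, and let $n_1$ and $n_2$ be fixed positive fractions of $n$. Then $n\sigma^2$ converges to the variance in Theorem 7 of Calvin, Glynn, and Nakayama (2001). Also $\beta\to0$ by dominated convergence, and $\epsilon+\gamma=O(n^{-1/2})$. This recovers their limit theorem for each nondegenerate coordinate. If the $\xi_\alpha$ have third moments, the rate is $O(n^{-1/2})$. Because $C$ is absolute, the chain, the sets $A$ and $S_0$, and the change of measure may also vary with $n$.

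If $A$ contains states that are rare under the original law, then $\tau(R)$ is large, reflecting the fact that the first path may miss them. The proof uses only the mean and square integrability of $B$. It therefore also covers a first path generated by importance sampling, provided the weighted rewards are square integrable and $R$ and $\nu$ refer to that path.

### 4.3 Importance Sampling and Stratification

Now let the $m_\alpha$ be arbitrary positive integers, and draw $m_\alpha$ trajectories from stratum $\alpha$, all independently.

**Theorem 3.** *There is an absolute constant $C$ such that, if Assumptions 1 and 2 hold and $\sigma>0$, then the stratified estimator satisfies*

$$\operatorname{Kol}(Z)\le C(\beta+\epsilon).$$

As above, this implies the nondegenerate case of Theorem 8 of Calvin, Glynn, and Nakayama (2001).

For a rare-event consequence, suppose that each transition probability is estimated with bounded relative error, so that $\mu(x,v)\le k_2K(x,v)^2$ for $v\ne x$. Suppose also that $E|\xi_\alpha|^3\le k_3(E\xi_\alpha^2)^{3/2}$ and $m_\alpha=m$ for all $\alpha$. Proposition 1 gives $\kappa\le2k_2$, and hence

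$$\operatorname{Kol}(Z)\le C\,\frac{k_3+\sqrt{k_2d}}{\sqrt m},$$

however rare $S_0$ is.

Both theorems yield confidence intervals that do not require knowledge of $\sigma$.

**Corollary 4.** *In the setting of Theorem 2 or 3, form the two-sided Student interval for $\eta(w)$ from $r\ge2$ independent copies of $\hat\eta(w)$, counting an undefined copy as a failure to cover. Its coverage differs from the nominal level by at most $3r\operatorname{Kol}(Z)$.*

*Proof.* With the other copies fixed, coverage is a quadratic inequality in the remaining standardized copy. Its solution set is an interval or the complement in $\mathbb R$ of an interval. Replacing that copy by a standard normal variable changes the probability by at most $3\operatorname{Kol}(Z)$. Replace the copies one at a time. ∎

## 5 PROOFS OF THE THEOREMS

### 5.1 Three Known Inequalities

First, let $\omega_k$ be a centered function of the $k$th of finitely many independent observations, with $\sum_kE\omega_k^2=1$. Let $F$ be a function of all the observations, and let $F^{(k)}$ be a function of all but the $k$th. Theorem 2.1 of Chen and Shao (2007), followed by Cauchy–Schwarz, gives

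$$\operatorname{Kol}\Big(\sum_k\omega_k+F\Big)\le6.1\sum_kE\varphi(\omega_k)+\|F\|+\Big(\sum_k\|F-F^{(k)}\|^2\Big)^{1/2}. \tag{2}$$

Second, let $\omega_k$ be martingale differences with conditional variances $v_k$. For $\Psi(t)=\varphi(t)$ or $\Psi(t)=t^4$, Theorem 21.1 of Burkholder (1973) gives

$$E\Psi\Big(\sum_k\omega_k\Big)\le CE\Psi\Big(\big(\textstyle\sum_kv_k\big)^{1/2}\Big)+C\displaystyle\sum_kE\Psi(\omega_k). \tag{3}$$

Third, let $\Theta$ be independent of everything else, with characteristic function $(1-|t|/t_0)_+$. Then $P(|\Theta|\ge y)\le C/(t_0y)$, and for any real random variable $Z'$,

$$\operatorname{Kol}(Z')\le2\sup_z|P(Z'+\Theta\le z)-P(\mathcal N+\Theta\le z)|+C/t_0. \tag{4}$$

The supremum is at most $\int_{-t_0}^{t_0}|Ee^{itZ'}-e^{-t^2/2}|\,dt/|t|$ (Feller 1971, Section XVI.3).

### 5.2 A Determinant Expansion

For variables $U=(U_\alpha)$ with $U_\alpha\in\mathbb R\times\mathbb R^A$, define a column vector $u$ and a matrix $\Delta$ by

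$$(u(x),\Delta(x,\cdot))=U_{x,1}+U_{x,2}.$$

With $\mathbf 1$ the column of ones, put

$$D(U)=\det(I+\Delta),\qquad N(U)=\mathbf 1^{\mathsf T}\operatorname{adj}(I+\Delta)\,u.$$

The matrix determinant lemma states that

$$\det(I+\Delta+t\,u\mathbf 1^{\mathsf T})=D+tN. \tag{5}$$

In particular, $D$ and $N$ are affine in each $U_\alpha$. Write $D_p$ and $N_p$ for their homogeneous parts of degree $p$. Then $D_0=1$, $N_0=0$, $D_1=\operatorname{tr}\Delta$, and $N_1=\sum_xu(x)$.

Call $(\xi/\sigma,\zeta)/m_\alpha$ the *increment* of a trajectory in stratum $\alpha$. Suppose that the simulation produces $H_\alpha>0$ such trajectories. Let $U_\alpha$ be the sum of their increments, and set $\lambda_\alpha=m_\alpha/H_\alpha$. At the point $\lambda U=(\lambda_\alpha U_\alpha)$, with $G=\operatorname{diag}(g)$, we have

$$I+\Delta=G\hat MJG^{-1},\qquad \sigma u=G(\hat b-\hat M\eta).$$

Since $1_wJG^{-1}=\mathbf 1^{\mathsf T}$, it follows that

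$$Z=\sigma^{-1}1_w\hat M^{-1}(\hat b-\hat M\eta)=\frac{N(\lambda U)}{D(\lambda U)}\qquad\text{if }D(\lambda U)\ne0. \tag{6}$$

The next lemma combines Fredholm's classical use of Hadamard's inequality with the orthogonality of principal minors. The latter is used for random matrices by Bordenave, Chafaï, and García-Zelada (2022).

**Lemma 5.** *Let the $\bar U_\alpha$ be independent, each the sum of a fixed number, at most $3m_\alpha$, of independent increments from stratum $\alpha$. If $a\ge\epsilon$ and $a>0$, then for all $p\ge1$,*

$$\|D_p(\bar U)\|\le(6a)^p,\qquad\|N_p(\bar U)\|\le12(6a)^{p-1}.$$

*Proof.* For $t\in\{0,a\}$, the matrix $\Xi=\Delta+tu\mathbf 1^{\mathsf T}$ has independent centered rows. The numbers $v_x=\max_yE\Xi(x,y)^2$ satisfy $\sum_xv_x\le6\epsilon^2+6t^2\le12a^2$.

By (5), $D_p+tN_p$ is the sum of the principal minors of $\Xi$ of order $p$. Two distinct minors are orthogonal, because one is linear in a centered row on which the other does not depend. By Hadamard's inequality and independence, the minor indexed by $A'\subset A$ has second moment at most $\prod_{x\in A'}(pv_x)$. Therefore

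$$\|D_p+tN_p\|^2\le\frac{p^p}{p!}\Big(\sum_xv_x\Big)^p\le(36a^2)^p.$$

The case $t=0$ is the first claim. Subtracting it from the case $t=a$ gives the second. ∎

Take $a=\beta+\epsilon$ for Theorem 3 and $a=\beta+\epsilon+3\gamma$ for Theorem 2. We may assume that $a$ is below a small absolute constant. Since $\Phi(-a^{-1/2})\le a$ and distribution functions are monotone, it suffices to treat a fixed $z$ with $|z|\le a^{-1/2}$.

Split the polynomial in (1) as

$$N-z(D-1)=\sum_\alpha\Lambda_\alpha+F,\qquad F=\sum_{p\ge2}F_p,\qquad F_p=N_p-zD_p, \tag{7}$$

where $\Lambda_\alpha$ is linear in $U_\alpha$. A trajectory in stratum $\alpha=(x,i)$ contributes

$$\omega_\alpha=\big(\xi_\alpha/\sigma-z\zeta_\alpha(x)\big)/m_\alpha$$

to $\Lambda_\alpha$. Let $s^2=\sum_\alpha m_\alpha E\omega_\alpha^2$. Minkowski's inequality, the inequality $\varphi(t+t')\le8\varphi(t)+8t'^2$, and Lemma 5 give, respectively,

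$$|s-1|\le|z|a,\qquad\sum_\alpha m_\alpha E\varphi(\omega_\alpha)\le16a,\qquad\sum_{p\ge2}2^p\|F_p(\bar U)\|^2\le Ca^2. \tag{8}$$

If $|s'-s|\le Ca$, then $|\Phi(z/s')-\Phi(z)|\le Ca|z|(1+|z|)e^{-z^2/8}\le Ca$. Both theorems therefore reduce to proving, for one such $s'$, that

$$|P(Z\le z)-\Phi(z/s')|\le Ca. \tag{9}$$

*Proof of Theorem 3.* Here $\lambda=1$, and Lemma 5 applies to $U$ itself. Hence $P(D\le0)\le\|D-1\|^2\le Ca^2$.

Let $F^{(k)}$ be $F$ with the $k$th increment set to zero. Each $F_p$ is a sum of terms that are multilinear in $p$ distinct increments, and terms with different sets of increments are orthogonal. Thus

$$\|F\|^2\le\sum_k\|F-F^{(k)}\|^2=\sum_pp\|F_p\|^2\le Ca^2.$$

Apply (2) to (7) divided by $s$. Together with (1), (6), and (8), this proves (9) with $s'=s$. ∎

### 5.3 A Perturbation Lemma

For sample paths we need a substitute for (2). Its proof uses a characteristic-function recursion in the manner of Nagaev (1961), followed by a smoothed replacement argument in the manner of Bolthausen (1982).

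**Lemma 6.** *Let $(\mathcal G_j:0\le j\le\ell)$ be a filtration, let $h=1/\ell$, and let $a\ge\sqrt h$. Let $V_j$ be adapted and finite-valued, and let $\Omega_j,\theta_j,\theta_j'$ be adapted and real. Suppose that $\sum_{j=1}^\ell E\Omega_j^2=1$ and that the following hold for $1\le j\le\ell$.*

1. *The law of $(\Omega_j,V_j)$ given $\mathcal G_{j-1}$ depends only on $j$ and $V_{j-1}$. The laws of $V_j$ given any two possible values of $V_{j-1}$ are within $1/2$ in total variation.*
2. *$E[\Omega_j|\mathcal G_{j-1}]=0$, $E[\Omega_j^2|\mathcal G_{j-1}]\le C_0h$, $E\Omega_j^2\ge h/C_0$, and $E\varphi(\Omega_j)\le C_0ah$.*
3. *$E[\theta_j|\mathcal G_{j-1}]=0$, $E\theta_j^2\le C_0a^2h$, and $E|\theta_j'|\le C_0ah$.*

*Then $\operatorname{Kol}\big(\sum_j(\Omega_j+\theta_j+\theta_j')\big)\le Ca$, where $C$ depends only on $C_0$.*

*Proof.* Constants in this proof may depend on $C_0$. Assume that $a$ is small, and take $t_0=c/a$ with $c$ small. Write $\Omega_{>j}=\sum_{k>j}\Omega_k$.

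*Step 1: the unperturbed sum.* For $|t|\le t_0$, let

$$\chi_j(v)=E[e^{it\Omega_{>j}}|V_j=v],\qquad\bar\chi_j=E\chi_j(V_j),$$

and let $o_j$ be the diameter of the range of $\chi_j$. Writing $E_v$ for expectation given $V_{j-1}=v$, we have

$$\chi_{j-1}(v)=E_v\chi_j(V_j)+\bar\chi_jE_v(e^{it\Omega_j}-1)+E_v\big[(e^{it\Omega_j}-1)(\chi_j(V_j)-\bar\chi_j)\big].$$

Conditions 1 and 2 give

$$o_{j-1}\le\big(\tfrac12+C|t|\sqrt h\big)o_j+C_1t^2h|\bar\chi_j|,\qquad|\bar\chi_{j-1}-\bar\chi_jEe^{it\Omega_j}|\le C|t|\sqrt h\,o_j.$$

We claim that $o_j\le4C_1t^2h|\bar\chi_j|$. This holds for $j=\ell$. If it holds for $j$, then $|t|\sqrt h\le c$ gives $|\bar\chi_{j-1}|\ge0.9|\bar\chi_j|$ and $o_{j-1}\le3.4C_1t^2h|\bar\chi_j|$, so it holds for $j-1$.

The claim and a Taylor expansion now yield

$$\frac{\bar\chi_{j-1}}{\bar\chi_j}=Ee^{it\Omega_j}+O(|t|^3h^{3/2})=\exp\Big(-\tfrac12t^2E\Omega_j^2+O\big(ah(t^2+|t|^3)\big)\Big).$$

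For small $a$ and $c$, the last error term has modulus at most $t^2E\Omega_j^2/4$. Set $r_j=(\ell-j)h+a^2\in[a^2,2]$. Multiplying the ratios gives

$$|\bar\chi_j|\le Ce^{-t^2r_j/C},\qquad|\chi_j(v)-\bar\chi_j|\le Ct^2he^{-t^2r_j/C}, \tag{10}$$

as well as $|\bar\chi_0-e^{-t^2/2}|\le Ca(t^2+|t|^3)e^{-t^2/4}$. By (4),

$$\operatorname{Kol}(\Omega_{>0})\le Ca. \tag{11}$$

*Step 2: replacement.* Fix a real number $z$, and define

$$u_j(y,v)=P(y+\Omega_{>j}+\Theta\le z\mid V_j=v),\qquad\bar u_j(y)=Eu_j(y,V_j).$$

Fourier inversion and (10) show that the $p$th derivatives in $y$ of $u_j$ and $\bar u_j$ are bounded by $Cr_j^{-p/2}$ for $p=1,2,3$. They also give $|u_j'-\bar u_j'|\le Chr_j^{-3/2}$.

Let $Z_j=\sum_{k\le j}(\Omega_k+\theta_k+\theta_k')$. Condition 1 gives the telescoping identity

$$P(Z_\ell+\Theta\le z)-P(\Omega_{>0}+\Theta\le z)=\sum_jE\big[u_j(Z_j,V_j)-u_j(Z_{j-1}+\Omega_j,V_j)\big].$$

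In the $j$th term, first remove $\theta_j'$, then replace $u_j$ by $\bar u_j$, and then expand in $\theta_j$. Since $E[\theta_j\bar u_j'(Z_{j-1})]=0$, the term has modulus at most

$$C\big(ahr_j^{-1/2}+ah^{3/2}r_j^{-3/2}+a^2hr_j^{-1}+a\sqrt h\,\|I_j\|\big), \tag{12}$$

where $I_j=\bar u_j'(Z_{j-1}+\Omega_j)-\bar u_j'(Z_{j-1})$.

*Step 3: localization.* The uniform bound on $\bar u_j''$ would lose a logarithm in the sum of (12), so we improve it away from $z$. Write $r=r_j$. The tail bounds for $\Omega_{>j}$ and $\Theta$ give

$$|\bar u_j(y)-\mathbf 1\{y\le z\}|\le C\sqrt r/|y-z|.$$

For $|y-z|\ge3r^{1/4}$, compare $\bar u_j''(y)$ with the central second difference of step $r^{7/12}\le2r^{1/4}$. This gives

$$|\bar u_j''(y)|\le Cr^{1/4}r^{-7/6}+Cr^{7/12}r^{-3/2}\le Cr^{-11/12}.$$

Next, $E|\Omega_{>0}-Z_{j-1}|\le C\sqrt r$. Markov's inequality and (11) therefore give

$$P(|Z_{j-1}-z|\le4r^{1/4})\le Cr^{1/4}.$$

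Split $EI_j^2$ over the event $\{|\Omega_j|>r^{1/4}\}$, the event $\{|Z_{j-1}-z|\le4r^{1/4}\}$, and the rest. Using $E[\Omega_j^2|\mathcal G_{j-1}]\le C_0h$, we obtain

$$EI_j^2\le Ch\big(r^{-3/2}+r^{-7/4}+r^{-11/6}\big)\le Chr^{-11/6}.$$

Hence (12) is at most $C(ahr_j^{-11/12}+a^2hr_j^{-3/2})$. Since $h\le a^2$, we have $\sum_jhr_j^{-11/12}\le C$ and $\sum_jhr_j^{-3/2}\le3/a$. The telescoping sum is thus $O(a)$, uniformly in $z$. Now apply (11) and (4). ∎

### 5.4 Proof of Theorem 2

*Step 1: blocks.* Let $\ell=\lfloor d/(4\gamma^2)\rfloor$ and $h=1/\ell$. Then

$$dh\le a^2,\qquad n_1h\ge4\tau(R),\qquad n_2h\ge4\tau(R^*).$$

Divide path $i$ into $\ell$ consecutive blocks, each of $\lfloor n_ih\rfloor$ or $\lceil n_ih\rceil$ trajectories.

Construct the paths from independent i.i.d. lists of trajectories, one list per stratum. Reveal trajectories one at a time: block 1 of the first path, block 1 of the second, block 2 of the first, and so on. The next stratum is determined by the past, and the next trajectory is a fresh sample from it.

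Let $\mathcal G_j$ be the information after block $j$ of both paths, and let $V_j$ be the pair of current states. At a given time, the possible states of either path lie in one cyclic class. Thus $V_j$ satisfies the total-variation requirement of Lemma 6.

For the chain $R$, the mean hitting time $k_x(v)$ of $x$ from $v$ satisfies

$$k_x(v)-(Rk_x)(v)=1-\mathbf 1\{v=x\}/\nu(x).$$

It follows that $1/\nu(x)\le1+\tau(R)$. Summing the identity along the chain shows that, from any initial state, the expected number of visits to $x$ in $t$ steps is within $\nu(x)\tau(R)$ of $t\nu(x)$. The same holds for $R^*$. In particular, all $m_\alpha\ge1$.

Let $H_\alpha^j$ count the trajectories of stratum $\alpha$ in block $j$. The preceding estimate gives two facts.

**(a)** $E[H_\alpha^j|\mathcal G_{j-1}]\ge m_\alpha h/2$ and $|EH_\alpha-m_\alpha|\le m_\alpha h$.

**(b)** At any step, the conditional expected number of trajectories counted by $H_\alpha^j$ that are still unrevealed is at most $3m_\alpha h/2$.

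Let $c_\alpha\ge0$ be weights and $p$ a positive integer. Expand the power below over ordered $p$-tuples of steps, and apply (b) successively, starting from the last index. This is the argument behind Kac's moment formula, and it gives

$$E\Big[\Big(\sum_\alpha c_\alpha H_\alpha^j\Big)^p\,\Big|\,\mathcal G_{j-1}\Big]\le p!\Big(\tfrac32h\sum_\alpha c_\alpha m_\alpha\Big)^p. \tag{13}$$

Let $\Lambda^j$ be the vector $(\Lambda_\alpha)$ computed from the first $j$ blocks, so that $\Lambda=\Lambda^\ell$. Put $\mathrm d\Lambda^j=\Lambda^j-\Lambda^{j-1}$ and $\Omega_j=\sum_\alpha\mathrm d\Lambda_\alpha^j$. These are martingale differences, and

$$E[\Omega_j^2|\mathcal G_{j-1}]=E[|\mathrm d\Lambda^j|^2|\mathcal G_{j-1}]\in[hs^2/2,\,3hs^2/2].$$

By (a), $s'^2:=\sum_jE\Omega_j^2=s^2(1+O(h))$. By (3), (8), and (13),

$$E\varphi(\Omega_j)\le C(h^{3/2}+ah)\le Cah.$$

So the variables $\Omega_j/s'$ satisfy conditions 1 and 2 of Lemma 6 with an absolute $C_0$.

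*Step 2: random sample sizes in the linear part.* Put $\delta_\alpha=H_\alpha/m_\alpha-1$, $\delta^j=E[\delta|\mathcal G_j]$, and $\mathrm d\delta^j=\delta^j-\delta^{j-1}$. Applying the estimate for expected visits to the unrevealed part of each path gives

$$|\delta_\alpha^0|\le h,\qquad|\mathrm d\delta_\alpha^j|\le H_\alpha^j/m_\alpha+Ch.$$

By (13), the conditional second and fourth moments of $\mathrm d\delta_\alpha^j$ are at most $Ch^2$ and $Ch^4$. Inequality (3) then gives $E\delta_\alpha^4\le Ch^2$. Since there are $2d$ strata and $dh\le a^2$,

$$E|\delta|^4\le Ca^4,\qquad E[|\mathrm d\delta^j|^2|\mathcal G_{j-1}]\le Ca^2h. \tag{14}$$

The event $\mathcal E=\{|\delta|\le1/2\}$ has probability at least $1-Ca^4$. On this event, $\lambda_\alpha=1-\delta_\alpha+\delta_\alpha^2/(1+\delta_\alpha)$, so

$$\sum_\alpha\lambda_\alpha\Lambda_\alpha=\sum_j\Omega_j-\langle\delta,\Lambda\rangle+e_1,\qquad|e_1|\le2|\delta|^2|\Lambda|.$$

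Cauchy–Schwarz gives $E[|e_1|;\mathcal E]\le Ca^2$. Moreover,

$$\langle\delta,\Lambda\rangle=\sum_j\Big(\langle\delta^{j-1},\mathrm d\Lambda^j\rangle+\langle\mathrm d\delta^j,\Lambda^{j-1}\rangle+\langle\mathrm d\delta^j,\mathrm d\Lambda^j\rangle\Big). \tag{15}$$

By (14) and Step 1, the first two terms of each summand are martingale differences with second moments at most $Ca^2h$. The third has mean absolute value at most $Cah$.

*Step 3: the nonlinear part.* Let $\bar m_\alpha=\lceil2m_\alpha\rceil\le3m_\alpha$. After step $n=n_1+n_2$, keep revealing trajectories until the first $\bar m_\alpha$ entries of every list are known. Let $U_\alpha(k)$ be the sum of the increments of those entries, among these first $\bar m_\alpha$, that have been revealed by step $k$.

On $\mathcal E$ we have $U(n)=U$. The final value $\bar U=U(\infty)$ satisfies the hypotheses of Lemma 5. Each step changes at most one $U_\alpha$, by a conditionally centered amount. Hence any polynomial that is affine in each $U_\alpha$ is a square-integrable martingale along $U(k)$.

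For a set $\mathcal I$ of strata, let $F^{\mathcal I}$ be the sum of the monomials of $F$ that involve every stratum in $\mathcal I$. Then

$$F(\lambda U)=\sum_{\mathcal I}F^{\mathcal I}(U)\prod_{\alpha\in\mathcal I}(\lambda_\alpha-1).$$

At $\bar U$, monomials involving different sets of strata are orthogonal. The martingale property and (8) give

$$\sum_{\mathcal I}\|F^{\mathcal I}(U(n))\|^2\le\sum_{\mathcal I}\|F^{\mathcal I}(\bar U)\|^2=\sum_p2^p\|F_p(\bar U)\|^2\le Ca^2. \tag{16}$$

On $\mathcal E$,

$$\sum_{\mathcal I\ne\emptyset}\prod_{\alpha\in\mathcal I}(\lambda_\alpha-1)^2\le e^{4|\delta|^2}-1\le C|\delta|^2.$$

By Cauchy–Schwarz, $e_2=F(\lambda U)-F(U(n))$ therefore satisfies $E[|e_2|;\mathcal E]\le Ca^2$.

The same expansion applied to $D-1$, now including $\mathcal I=\emptyset$, gives $E[|D(\lambda U)-1|;\mathcal E]\le Ca$. Thus $\mathcal E\cap\{D(\lambda U)>0\}$ has probability at least $1-Ca$.

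It remains to bound the increment $\mathrm dF^j$ of the martingale $F(U(k))$ over block $j$. Let $\Sigma_\alpha$ be the covariance matrix of one increment in stratum $\alpha$, and put

$$Q_\alpha(k)=|\Sigma_\alpha^{1/2}\nabla_\alpha F(U(k))|^2.$$

This is the squared norm of a vector martingale, and $\bar m_\alpha EQ_\alpha(\infty)=\|F^{\{\alpha\}}(\bar U)\|^2$.

If step $k$ uses stratum $\alpha$, the conditional variance of that step of $F$ is at most $\max_{k'<k}Q_\alpha(k')$. Write this running maximum as the sum of its nonnegative jumps, and apply (b) at the time of each jump. Doob's inequality and (16) then give

$$E(\mathrm dF^j)^2\le\tfrac32h\sum_\alpha m_\alpha E\max_kQ_\alpha(k)\le3h\sum_\alpha\|F^{\{\alpha\}}(\bar U)\|^2\le Ca^2h.$$

*Step 4: conclusion.* Set

$$\theta_j=\mathrm dF^j-\langle\delta^{j-1},\mathrm d\Lambda^j\rangle-\langle\mathrm d\delta^j,\Lambda^{j-1}\rangle,\qquad\theta_j'=-\langle\mathrm d\delta^j,\mathrm d\Lambda^j\rangle.$$

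After division by $s'$, these satisfy condition 3 of Lemma 6. By (1), (6), (7), and (15), outside an event of probability $Ca$,

$$Z\le z\quad\Longleftrightarrow\quad\sum_j(\Omega_j+\theta_j+\theta_j')+e_1+e_2\le z.$$

Markov's inequality gives $P(|e_1+e_2|>a,\ \mathcal E)\le Ca$. Lemma 6 now yields (9), which proves the theorem. ∎

## 6 AN EXAMPLE

Consider a system that fails after $k$ consecutive adverse events. Its states are $0,\dots,k+1$. State $0$ moves to $1$, and state $k+1$ moves to $0$. Each state $1\le x\le k$ moves to $x+1$ with probability $p$ and otherwise to $0$.

Take $w=0$, $A=\{0,\dots,k\}$, $S_0=\{k+1\}$, and $f(x)=\mathbf 1\{x=0\}$, so that $\eta(0)=p^{-k}$. Importance sampling replaces $p$ by $1/2$. We use the stratified estimator with $m$ trajectories per stratum.

**Proposition 7.** *There are absolute constants $c,C,k_0$ such that, for all $m\ge k\ge k_0$ and $0<p\le1/2$,*

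$$c\sqrt{k/m}\le\operatorname{Kol}(Z)\le C\sqrt{k/m}.$$

*The lower bound holds under every deterministic centering and positive scaling of $\hat\eta(0)$. In this model, $\beta=(km)^{-1/2}$ and $\epsilon\le2\sqrt{k/m}$.*

*Proof.* For $1\le x\le k$, we have $g(x)=p^{x-1-k}$ and $\eta(x)=\eta(0)(1-p^{k+1-x})$. Hence $\xi_{x,2}=\pm2(1-p)\eta(0)$ with equal probabilities, and all other $\xi_\alpha$ vanish. This gives the value of $\beta$, and

$$s:=\sigma/\eta(0)=2(1-p)\sqrt{k/m}.$$

Also $\kappa(0)=0$, and Proposition 1 gives $\kappa(x)\le4$ for the other states. The upper bound follows from Theorem 3.

Code upward moves by $+1$ and resets by $-1$. Let $v_x$ be the average of the $m$ signs in stratum $(x,2)$. Solving the estimated system gives

$$\log\frac{\hat\eta(0)}{\eta(0)}=\sum_{x=1}^kh(v_x),\qquad h(v)=\log\frac{1-(1-2p)v}{1+v}.$$

Modify $h$ outside $[-1/2,1/2]$ so that $|h''|\le C$ everywhere. By Hoeffding's inequality, this changes the sum with probability at most $2ke^{-m/8}\le C/\sqrt m$.

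After centering and division by $s$, the modified sum is a normalized sum of $km$ independent signs plus

$$F=s^{-1}\sum_x\big(r(v_x)-Er(v_x)\big),\qquad r(v)=h(v)-h'(0)v.$$

Since $|r(v)|\le Cv^2$, we have $\|F\|^2\le Ck/(s^2m^2)\le C/m$. Setting one sign in stratum $(x,2)$ to zero changes $F$ by at most $C(|v_x|+1/m)/(ms)$. The second moments of these changes sum to at most $C/m$. By (2), the law of $\hat\eta(0)$ is within Kolmogorov distance $C/\sqrt m$ of the law of a positive multiple of $e^{s\mathcal N}$.

Suppose that $e^{s\mathcal N}$ is within a small distance $t$ of a normal law with mean $m_0$ and standard deviation $s_0$. Comparing distribution functions at $e^{js}$ gives

$$(e^{js}-m_0)/s_0=j+O(t),\qquad j=-1,0,1.$$

Therefore $e^s=(e^s-1)/(1-e^{-s})=1+O(t)$, so $t\ge cs$. Since $s\le2$, the same inequality holds when $t$ is not small.

Every normal law is thus at distance at least $c\sqrt{k/m}-C/\sqrt m$ from the law of $\hat\eta(0)$. Taking $k_0$ large completes the proof. ∎

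Theorem 3 is therefore attained up to a constant factor, uniformly in $p$. The term $\epsilon$ cannot be omitted, since the error exceeds $\beta$ by a factor of order $d$. In terms of the budget $n=2dm$, the error is of exact order $d/\sqrt n$ over the stated range. The threshold $n\asymp d^2$ agrees with the quadratic barrier known for other plug-in estimators (Lin et al. 2024). We have not determined whether the factor $d$ in $\gamma^2$ is needed in Theorem 2.
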